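\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\sc Definition}
\newenvironment{remark}{\par\noindent{\bf Remark.}}{\par}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\PGL}{PGL}

\begin{document}

\title{Bounds on Key Appearance Equivocation in Terms of Abelian Subgroups of the Key Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the keys of a substitution cipher be equiprobable and form a permutation group $\K$ of order at least $4$, and let the message source be memoryless. We ask how much longer this cipher can withstand a known-plaintext attack than the strongest cipher obtained by confining the keys to an abelian subgroup of $\K$. We prove that the plaintext length which brings the key appearance equivocation down to a given level $\varepsilon\le1/2$ is larger by a factor of at most $O(\log\log|\K|)$. We construct intransitive groups and nonuniform sources for which the factor is at least of order $\sqrt{\log\log|\K|}$. For chosen plaintext, where the relevant length is the base size of $\K$, the largest possible factor has order exactly $\log\log|\K|$. The upper bounds use the classification of finite simple groups.
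\end{abstract}

\begin{IEEEkeywords}
key appearance equivocation, substitution ciphers, abelian subgroups, base size.
\end{IEEEkeywords}

\section{Introduction}

The use of conditional entropies to compare ciphers goes back to Shannon \cite{Sha}. For simple substitution, Blom \cite{Bl} estimated the equivocation of the key given the cryptogram, and Dunham \cite{Du} estimated the key appearance equivocation, in which the message is given as well. Borissov and Lee \cite{BL} allowed the key space to be any permutation group $\K$. They showed that after $L$ letters the key appearance equivocation, in bits, lies between $R^L$ and $|\K_{\max}|\log|\K|\cdot R^L$. Here $R$ is the largest probability of the fixed set of a nonidentity key, and $\K_{\max}$ consists of the nonidentity keys with maximal fixed sets.

Their lower bound uses a single key, so the rate $R$ is already attained by a cyclic subgroup. The length at which the equivocation becomes small, however, depends on more than $R$. This raises the question studied here: \emph{can a key group resist known plaintext much longer than all of its abelian subgroups?} The bounds of \cite{BL} limit the advantage to a factor $O(\log|\K|)$. We know of no better general bound in the literature.

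For chosen plaintext the corresponding length is the base size. For primitive groups it is determined up to a constant factor by the order and the degree; see Halasi, Liebeck and Mar\'oti \cite{HLM}. The closest work on the role of commutativity is that of Li \cite{Li}, who studies the learning of a group element from its action and bounds the Natarajan dimension below by the height of any abelian subgroup. As discussed there, groups of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS}, used by Brukhim et al.\ \cite{Br}, have Natarajan dimension $1$ and arbitrarily large height on a suitable set of points. Thus abelian subgroups can miss a related parameter by an unbounded factor. Our concern is how fast such a factor can grow with the number of keys.

Section II proves that the advantage is $O(\log\log|\K|)$ for both attacks. Section III constructs ciphers with known-plaintext advantage at least of order $\sqrt{\log\log|\K|}$. Section IV contains applications, one of which shows that the chosen-plaintext bound is sharp, and Section V states what remains open.

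\section{Upper Bounds in Terms of Abelian Subgroups}

All logarithms are binary. Let $\mathcal M$ be an alphabet of $N$ letters, with a memoryless source giving every letter positive probability. Let $\K$ be a group of permutations of $\mathcal M$. For a subgroup $G\le\K$, choose the key uniformly in $G$, independently of the message, and apply it letter by letter. Denote the key appearance equivocation $H({\bf K}|{\bf M}^L{\bf C}^L)$ of this cipher by $h_G(L)$. The keys consistent with a message and its cryptogram form a coset of the stabilizer of the message. Hence, as in \cite{BL},
\[
h_G(L)=\mathbb E\log|St_G({\bf M}^L)|.
\]
This is nonincreasing in $L$, and if $p$ is the probability that the stabilizer is nontrivial, then
\begin{equation}\label{prob}
p\le h_G(L)\le p\log|G|.
\end{equation}
Put $U_\varepsilon(G)=\min\{L:h_G(L)\le\varepsilon\}$. A \emph{base} of $G$ is a set of letters with trivial pointwise stabilizer, and $b(G)$ is the least size of a base.

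We shall attack the cipher by eliminating one abelian subgroup at a time.

\begin{definition}
The \emph{depth} of a finite group is given by $\delta(1)=0$ and, for $G\ne1$,
\[
\delta(G)=1+\min_A\max\{\delta(K):K\le G,\ K\cap A=1\},
\]
where $A$ runs over the nontrivial abelian subgroups of $G$. A minimizing $A$ is called \emph{optimal}.
\end{definition}

\begin{lemma}\label{depth}
(i) If $K\le G$, then $\delta(K)\le\delta(G)$.

(ii) If $W\trianglelefteq G$ has derived length $d$, then $\delta(G)\le d+\delta(G/W)$.

(iii) If $b(A)\le k$ for all abelian $A\le\K$, then $b(\K)\le k\delta(\K)$.

(iv) If $\K\neq1$ and $h_A(L)\le\varepsilon\le1/2$ for all abelian $A\le\K$, then $h_\K(nL)\le\varepsilon^{n/2}$ for every integer $n\ge32\delta(\K)+8\log\log|\K|$.
\end{lemma}

\begin{IEEEproof}
(i) Let $A$ be optimal for $G$. If $K\cap A=1$, then $\delta(K)<\delta(G)$. Otherwise use $K\cap A$ in the definition of $\delta(K)$.

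(ii) For $d=1$ take $A=W$ and note that a subgroup meeting $W$ trivially embeds in $G/W$. Then use induction on $d$.

(iii) Fixing a base of an optimal subgroup lowers the depth.

(iv) Cut the message into $n$ blocks of length $L$, and let $G_i$ be the stabilizer in $\K$ of the first $i$ blocks. Let $A_i$ be optimal for $G_{i-1}$, or trivial if $G_{i-1}=1$. Say that block $i$ fails if $A_i\cap G_i\ne1$. By (\ref{prob}), this has probability at most $\varepsilon$ given the earlier blocks. If $G_n\ne1$, then at least $n-\delta$ blocks fail, where $\delta=\delta(\K)$. Thus
\[
h_\K(nL)\le\log|\K|\binom n\delta\varepsilon^{n-\delta}
\le2^{n/8}2^{n/4}\varepsilon^{7n/8}\le\varepsilon^{n/2}.
\]
\end{IEEEproof}

It remains to bound the depth of an abstract group. We write $\Sy_n$ and $\Al_n$ for the symmetric and alternating groups, and $\Rad(G)$ for the largest solvable normal subgroup. A group is \emph{semisimple} if it is a direct product, possibly empty, of nonabelian simple groups. Its normal subgroups are products of its simple factors, and a subdirect product of semisimple groups is semisimple. We use the following known results.

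\begin{itemize}
\item[F1.] A solvable group of composition length $n\geq1$ has derived length less than $3\log n+9$ \cite{Gl}.
\item[F2.] A solvable subgroup of $\Sy_k$ has order at most $24^{(k-1)/3}$ \cite{Di}.
\item[F3.] A primitive group of degree $m$ not containing $\Al_m$ is one of four Mathieu groups, or has order less than $m^{1+\log m}$, or embeds in $\Sy_u\wr\Sy_v$ with $m=\binom uk^v$, $1\le k\le u/2$ and $(k,v)\ne(1,1)$ \cite{Ma}. In the last case $uv\le2\sqrt m\log m$.
\item[F4.] Let $T$ be a nonabelian simple group. Then $\Out(T)$ has derived length at most $3$ and order at most $|T|$ (at most $4$ if $T$ is alternating). Also $T\le\PGL_n(F)$ for some field $F$ and some $n=O(\log|T|)$. If $T$ is not alternating, it has an abelian subgroup of order at least $|T|^{c_0}$, where $c_0>0$ is absolute.
\end{itemize}

F4 is read off from the list of simple groups \cite{GLS}. For its last assertion, take the centre of a root subgroup in bounded rank. A classical group of large dimension $n$ over $\mathbb F_q$ contains a central quotient of ${\rm SL}_k(q)$ with $k\ge n/2-1$, and hence an abelian subgroup of order $q^{\lfloor k^2/4\rfloor}$.

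\begin{lemma}\label{simple}
There is a constant $0<c<1/2$ such that every nonabelian simple group $T$ has an abelian subgroup $A(T)\ne1$ with the following property. If $Q\le T$ is perfect, $Q/\Rad(Q)$ is simple and $|Q|>|T|^{1-c}$, then $Q\cap A(T)\ne1$.
\end{lemma}

\begin{IEEEproof}
Take $c\le\min(c_0,1/10)$. If $T$ is not alternating, use F4 and $|Q||A(T)|>|T|$. Any finite number of groups can be handled by decreasing $c$ until $Q=T$ is forced. So let $T=\Al_m$ with $m$ large, so that $|Q|>m^{0.8m}$. Let $A(T)$ be generated by $\lfloor m/3\rfloor$ disjoint $3$-cycles.

The $3$-cycles in $Q$ generate a normal subgroup $D$, which is a direct product of alternating groups on disjoint sets. If $D$ is not solvable, then $D\Rad(Q)=Q$, and $D=Q$ because $Q$ is perfect. Then $Q$ is the alternating group of a single set of more than $0.8m$ points, and it contains a generator of $A(T)$.

If $D$ is solvable, the sets have at most four points each. Colour all $m$ points with four colours, injectively on each set. The stabilizer $Q_0$ of the colouring has index at most $4^m$ in $Q$ and contains no $3$-cycle. We apply Bochert's classical argument. Suppose that a smallest base $B$ of $Q_0$ has more than $m/2$ points. Its complement is not a base, so some $g\ne1$ is supported in $B$. Take a point $x$ moved by $g$, and $g'\ne1$ fixing $B\setminus\{x\}$ pointwise. The supports of $g$ and $g'$ meet exactly in $x$, so their commutator is a $3$-cycle, which is impossible. Hence $|Q|\le4^mm^{m/2}$, a contradiction for large $m$.
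\end{IEEEproof}

Call a group $G$ \emph{thin} if $\Rad(G)$ has derived length at most $3$ and $G/\Rad(G)$ is semisimple. Normal subgroups, quotients and subdirect products of thin groups are thin. We define classes $\Cl_j$ of finite groups recursively. The next lemma justifies the closure assumption at each step.

\begin{definition}
Let $\Cl_0$ consist of the trivial group. Suppose that $\Cl_{j-1}$ is closed under subgroups, quotients and direct products. Let $K^*$ be the \emph{$\Cl_{j-1}$-residual} of $K$, the least normal subgroup with quotient in $\Cl_{j-1}$. A group $G$ belongs to $\Cl_j$ if for all $J\le K\le G$:

(a) $K^*$ is thin;

(b) for every homomorphism $\phi$ of $K^*$ onto a nonabelian simple group $T$, all nonabelian composition factors of $\phi(J^*)$ have order greater than $|T|^{1-c}$.

The \emph{level} $\lambda(G)$ is the least $j$ with $G\in\Cl_j$.
\end{definition}

As usual for residuals, $J^*\le K^*$, and $\pi(K^*)=\pi(K)^*$ for every homomorphism $\pi$. Clearly $\Cl_{j-1}\subseteq\Cl_j$.

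\begin{lemma}\label{level}
(i) $\Cl_j$ is closed under subgroups, quotients and direct products.

(ii) If $W\trianglelefteq G$, then $\lambda(G)\le\lambda(W)+\lambda(G/W)$.

(iii) Let $x\ge0$. Suppose that every $K\le G$ has a thin normal subgroup $W$ with $\lambda(K/W)\le x$ whose nonabelian composition factors all have order greater than $|G|^{1-c}$. Then $\lambda(G)\le x+1$.
\end{lemma}

\begin{IEEEproof}
(i) Closure under subgroups is part of the definition, and for quotients we pass to preimages. Let $J\le K\le G_1\times G_2$ with $G_i\in\Cl_j$, and denote projections by $J_i,K_i$. Then $K^*$ is subdirect in $K_1^*\times K_2^*$, which gives (a). The kernels of the two projections of $K^*$ are commuting normal subgroups, so $\phi$ kills one of them. Thus $\phi$ factors through some $K_i^*$, and (b) follows from (b) for $J_i\le K_i$.

(ii) Let $W\in\Cl_a$ and $G/W\in\Cl_b$. We use induction on $a$, the case $a=0$ being trivial. Write $\circ$ and $*$ for the residuals with respect to $\Cl_{a-1}$ and $\Cl_{a+b-1}$. For $K\le G$, induction gives $K/(K\cap W)^\circ\in\Cl_{a+b-1}$. Hence $K^*$ is normal in the thin group $(K\cap W)^\circ$, and (a) holds. Modulo radicals it is a direct factor, so $\phi$ extends to $(K\cap W)^\circ$. Now $\phi(J^*)\trianglelefteq\phi((J\cap W)^\circ)$, and (b) follows from (b) for $W$.

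(iii) For $j=\lfloor x\rfloor+1$ we have $K^*\trianglelefteq W$. So the residual of every subgroup is thin, and its nonabelian composition factors have order greater than $|G|^{1-c}\geq|T|^{1-c}$.
\end{IEEEproof}

By (iii), groups of derived length at most $3$ have level at most $1$, and a simple group has finite level if its proper subgroups do. With (ii), this shows that all levels are finite.

The next lemma is the standard Clifford-theoretic reduction behind Aschbacher's theorem \cite{As}.

\begin{lemma}\label{cliff}
Let $F$ be algebraically closed and let $X\le\PGL_m(F)$ be finite and irreducible, with $m\ge2$. One of the following holds.
\begin{enumerate}
\item The quotient of $X$ by an abelian normal subgroup embeds in $\PGL_r(F)\wr\Sy_t$, with $t\ge2$ and $rt\le m$.
\item $X$ embeds in $\PGL_r(F)\times\PGL_{r'}(F)$, with $r,r'\le m/2$.
\item $m=p^t$ for a prime $p$, and $X$ has an abelian normal subgroup $M$ of order $m^2$ with $X/M\le{\rm GL}_{2t}(p)$.
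\item $X$ is almost simple.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $M$ be a minimal normal subgroup of $X$, with preimage $\tilde M$ in ${\rm SL}_m(F)$. If $F^m$ has several homogeneous $\tilde M$-components, then $X$ permutes them and 1) holds. If $F^m$ is homogeneous but reducible, then $\tilde M$ spans a matrix algebra of degree $r$ with $1<r<m$. The action of $X$ on this algebra and its commutant gives 2).

Let $\tilde M$ be irreducible. By Schur's lemma, commutators of lifts embed $C_X(M)$ in ${\rm Hom}(M,F^\times)$. If $M$ is abelian, then $C_X(M)=M$. Lifts of distinct elements of $M$ are eigenvectors for conjugation by $M$ with distinct characters, and they span all matrices. So $|M|=m^2$ and 3) holds. Otherwise $M=T^t$ with $T$ nonabelian simple, and $C_X(M)=1$. For $t=1$ this is 4). For $t\ge2$ the preimages of the factors commute, since $T$ is perfect. They span matrix algebras of a common degree $r\ge2$ with $r^t=m$. These are permuted by $X$, which gives 1).
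\end{IEEEproof}

\begin{lemma}\label{small}
If $|G|\ge4$, then $\lambda(G)=O(\log\log|G|)$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa$ be a large constant and put $g(t)=\kappa(\log t-\frac12)$. Let $P(n)$ be the assertion that $\lambda(\Sy_t)\le g(t)$ for $2\le t\le n$.

\emph{Step 1. If $P(n)$ holds, $B\le\PGL_n(F)$, and $y\ge\max(1,\log|B|)$, then}
\[
\lambda(B)\le f:=\kappa(3\log n+\log y).
\]
We use induction on $n$, for all algebraically closed fields, and then on $|B|$. We may assume that $B\ne1$ and $y=\log|B|$, so $f\ge3\kappa$.

Let $K\le B$. In a composition series of $F^n$ for $K$, let $V_2$ be the first term of dimension greater than $n/2$, and let $V_1$ precede it. Let $X',X,X''$ be the projective groups induced on $V_1$, $V_2/V_1$ and $F^n/V_2$. The kernel $W_0$ of $K\to X'\times X\times X''$ has derived length at most $3$. By induction, $X'$ and $X''$ have level at most $f-3\kappa$.

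If $X\ne1$, apply Lemma \ref{cliff}, then Lemma \ref{level} and induction. In case 1),
\[
\lambda(X)\le1+(f-3\kappa\log t)+\kappa\log t\le f+1-2\kappa.
\]
In case 2), $\lambda(X)\le f-3\kappa$. In case 3) with $m\ne2,4$ we have $2t\le3m/4$, and the map to $\PGL_{2t}(p)$ has metabelian kernel, so $\lambda(X)\le f+1-\kappa$. Case 3) with $m=2,4$ covers finitely many groups, so there $\lambda(X)\le\kappa$ for large $\kappa$. In case 4), if the socle $T$ has order at most $|B|^{1-c}$, then F4 and induction give $\lambda(X)\le f+1+\kappa\log(1-c)$.

In all these cases $\lambda(K/W_0)\le f-1$ for large $\kappa$, and we put $W=W_0$. In the remaining case $X$ is almost simple with $|T|>|B|^{1-c}$. Let $W$ be the kernel of $K\to X'\times X/T\times X''$. Then $W/W_0$ is trivial or isomorphic to $T$, and $\lambda(K/W)\le f-1$. Lemma \ref{level}(iii) completes the step.

\emph{Step 2. There is $C_1$, independent of $\kappa$, such that if $y\ge\max(2,\log|G|)$ and $P(C_1y)$ holds, then $\lambda(G)\le C_1\kappa\log y$.}

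Let $T_1\times\dots\times T_k$ be the socle of $G/\Rad(G)$, so $k\le y$. Then $G$ has a normal series whose factors are $\Rad(G)$, this socle, a subgroup of $\prod\Out(T_i)$, and a subgroup of $\Sy_k$. Each has level $O(\kappa\log y)$, by F1, F4, Step 1 and the hypothesis.

\emph{Step 3. $P(n)$ holds for all $n$.}

Choose $n_0$ large in terms of $c$ and $C_1$, and then $\kappa$ so large that $P(n_0)$ also holds. Let $n>n_0$ and assume $P(n-1)$. Put $\eta=1-c/2$, and let $K\le\Sy_n$. The groups induced by $K$ on orbits of size at most $\eta n$ have level at most $g(\eta n)\le g(n)-1$. There is at most one larger orbit. If it exists, let $m$ be its size and $X$ the group induced on it.

If $X$ is imprimitive, with $v$ blocks of size $u$, then
\[
\lambda(X)\le g(u)+g(v)=g(m)-\kappa/2\le g(n)-1.
\]
If $X$ is primitive and does not contain $\Al_m$, then by F3 it either embeds in $\Sy_{\lfloor n/2\rfloor}$ or has $\log|X|\le2(\log n)^2$. By $P(n-1)$ or Step 2, again $\lambda(X)\le g(n)-1$. In these cases, and when there is no large orbit, put $W=1$.

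If $X\ge\Al_m$, let $W$ consist of the elements of $K$ which are even on the large orbit and trivial elsewhere. Then $W$ is $1$ or $\Al_m$, and $\lambda(K/W)\le g(n)-1$. Since $|\Al_m|>(n!)^{1-c}$, Lemma \ref{level}(iii) gives $P(n)$.

Steps 2 and 3 together prove the lemma.
\end{IEEEproof}

Eliminating an abelian subgroup need not lower the level, because simple factors can survive in diagonal subgroups. We show that their total size then decreases. Let $\ell(G)$ be the logarithm of the largest order of a solvable subgroup of $G$.

\begin{lemma}\label{size}
The function $\ell$ is additive on direct products and does not increase on passing to a section (a quotient of a subgroup). There is $C_2\ge1$ such that $\ell(G/C_G(S))\le C_2\ell(S)$ for every semisimple $S\trianglelefteq G$.
\end{lemma}

\begin{IEEEproof}
A solvable subgroup of a product lies in the product of its projections. A subgroup which is minimal subject to mapping onto a given solvable group is itself solvable, since the kernel lies in its Frattini subgroup. This proves the first two assertions. If $S=T_1\times\dots\times T_k$, then by F2 a solvable subgroup of ${\rm Aut}(S)$ has order at most $2^{\ell(S)}3^k\prod|\Out(T_i)|$. Finally $\ell(T_i)\ge1$, and $\log|\Out(T_i)|=O(\ell(T_i))$ by F4.
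\end{IEEEproof}

Fix integers $1\le j_1\le\dots\le j_r$. For a group in position $i$ of an $r$-tuple, let $*$ denote the $\Cl_{j_i-1}$-residual. Call $(G_1,\dots,G_r)$ \emph{reduced} if $G_i\in\Cl_{j_i}$ and $G_i^*$ is semisimple for all $i$. Its \emph{weight} is
\[
\Psi=\sum_i4^{j_i}\ell(G_i^*).
\]
Thus $\Psi$ is a sum over the simple factors $T$ of the groups $G_i^*$, where a factor in position $i$ has weight $4^{j_i}\ell(T)$.

\begin{lemma}\label{half}
For every reduced tuple $(G_i)$ of weight $\Psi$ there is a reduced tuple $(H_i)$ of weight at most $\Psi/2$ such that $H_i$ is a section of $G_i$ and $\delta(\prod G_i)\le4+\delta(\prod H_i)$.
\end{lemma}

\begin{IEEEproof}
We may assume that $\Psi>0$. Let $A$ be the product of the groups $A(T)$ over all simple factors $T$ of all $G_i^*$. There is $K\le\prod G_i$ with $K\cap A=1$ and $\delta(\prod G_i)\le1+\delta(K)$. Let $K_i$ be its projections. Put $R_i=\Rad(K_i^*)$ and $\bar K_i=K_i/R_i$, and let $\bar K$ be the image of $K$ in $\prod\bar K_i$. By (a), the group $\bar K_i^*=K_i^*/R_i$ is semisimple and $R_i$ has derived length at most $3$. In particular $\delta(K)\le3+\delta(\bar K)$.

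\emph{Supports.} For a simple factor $S$ of $\bar K_i^*$, let $Q_S$ be the last term of the derived series of its preimage in $K_i^*$. This is a perfect normal subgroup of $K_i^*\le G_i^*$, and $Q_S/\Rad(Q_S)\cong S$. Let $\sigma(S)$ be the nonempty set of simple factors $T$ of $G_i^*$ for which the projection $\pi_T(Q_S)$ is nontrivial.

For $T\in\sigma(S)$ the group $\pi_T(Q_S)$ is not solvable. Hence $S$ survives in the quotient $\pi_T(K_i^*)/\pi_T(R_i)$ of $\bar K_i^*$. So $S$ is a section of $T$, and (b) gives $|S|>|T|^{1-c}$. Two factors cannot both survive, since $c<1/2$. The sets $\sigma(S)$ are therefore pairwise disjoint.

\emph{Diagonals.} The group $D=\bar K\cap\prod\bar K_i^*$ is normal in $\bar K$. Its projection in position $i$ is thus a product of simple factors of $\bar K_i^*$, and $D$ is semisimple. In each position, a simple factor $\Delta$ of $D$ projects either trivially or isomorphically onto a simple factor of $\bar K_i^*$. Call the factors so obtained the \emph{members} of $\Delta$. Distinct factors of $D$ commute, so they have no common member. Let $\sigma(\Delta)$ be the union of $\sigma(S)$ over the members $S$ of $\Delta$. These sets are again pairwise disjoint.

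We claim that $|\sigma(\Delta)|\ge2$. Otherwise $\Delta$ has just one member $S$, in position $i$ say, and $\sigma(S)=\{T\}$. Let $Q$ be the last term of the derived series of the preimage of $\Delta$ in $K$. Its projection in any position $i'\ne i$ is a perfect subgroup of $R_{i'}$, hence trivial. Therefore $Q\le Q_S\le T$, and $Q/\Rad(Q)\cong S$. By Lemma \ref{simple}, $Q$ meets $A(T)$ nontrivially, contrary to $K\cap A=1$.

\emph{The new tuple.} For each $\Delta$, mark its member in the earliest position. Let $M_i$ be the product of all unmarked simple factors of $\bar K_i^*$. Since $\bar K$ permutes the factors of $D$ and projects onto $\bar K_i$, we have $M_i\trianglelefteq\bar K_i$. Put $H_i=\bar K_i/M_i$. The group $\bar K\cap\prod M_i$ is normal in $D$ and contains no $\Delta$, so it is trivial. Thus $\bar K$ embeds in $\prod H_i$, which gives the depth inequality.

The tuple $(H_i)$ is reduced, and the simple factors of its residuals are the marked ones. The marked member of $\Delta$ is isomorphic to a section of every $T\in\sigma(\Delta)$, and its position is no later than that of $T$. By Lemma \ref{size} its weight is at most that of each such $T$, and so at most half the total weight of $\sigma(\Delta)$. Summing over $\Delta$ completes the proof.
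\end{IEEEproof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every key group $\K$ of order at least $4$, every source as above and every $0<\varepsilon\le1/2$,
\begin{align}
\delta(\K)&\le C\log\log|\K|,\label{e1}\\
U_\varepsilon(\K)&\le C\log\log|\K|\cdot\max_AU_\varepsilon(A),\label{e2}\\
b(\K)&\le C\log\log|\K|\cdot\max_Ab(A),\label{e3}
\end{align}
where $A$ runs over the abelian subgroups of $\K$.
\end{theorem}

\begin{remark}
The same source is used on both sides of (\ref{e2}). The group need not be transitive.
\end{remark}

\begin{IEEEproof}
For a tuple $(G_i)$ of nontrivial groups, ordered by level, put $j_i=\lambda(G_i)$ and
\[
\Phi=\sum_i4^{j_i}\ell(G_i).
\]
Factor out the groups $\Rad(G_i^*)$. This lowers the depth of the product by at most $3$ and gives a reduced tuple of weight at most $\Phi$. Now apply Lemma \ref{half} $k=\lceil\log(4C_2)\rceil$ times. We obtain a reduced tuple of sections $H_i$ of $G_i$, of weight at most $\Phi/(4C_2)$.

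As $H_i^*$ has trivial centre, $H_i$ embeds in
\[
H_i/H_i^*\ \times\ H_i/C_{H_i}(H_i^*).
\]
Form a new tuple from all these quotients, omitting trivial ones. Those of the first kind have level at most $j_i-1$, so they contribute at most $\Phi/4$ to the new value of $\Phi$. Those of the second kind contribute at most $\Phi/4$ by Lemma \ref{size}. We have halved $\Phi$ while lowering the depth of the product by at most $3+4k$.

A nonempty tuple has $\Phi\ge4$. Starting from $(\K)$ and repeating until the tuple is empty, we get
\[
\delta(\K)\le(3+4k)\bigl(2\lambda(\K)+\log\log|\K|\bigr).
\]
Lemma \ref{small} gives (\ref{e1}). Parts (iv) and (iii) of Lemma \ref{depth} give (\ref{e2}) and (\ref{e3}) after enlarging $C$.
\end{IEEEproof}

\section{A Lower Bound for Known Plaintext}

The factor in (\ref{e2}) cannot be replaced by a constant, even when one letter suffices against each abelian subgroup.

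\begin{theorem}\label{lower}
For every integer $s\ge2$ there are an intransitive key group $\K$ with $\log\log|\K|\le6s^2$ and a nonuniform memoryless source such that:

(i) $h_A(1)<2^{-s^2}$ for every abelian $A\le\K$;

(ii) with probability greater than $1/2$, a known plaintext of length $s$ does not determine the key, and $h_\K(s)>1$.

Consequently, for $2^{-s^2}\le\varepsilon\le1/2$,
\[
U_\varepsilon(\K)\ge\sqrt{\tfrac16\log\log|\K|}\cdot\max_AU_\varepsilon(A).
\]
\end{theorem}

\begin{IEEEproof}
We use a product of matrix algebras with sandwich multiplication, in the sense of Munn \cite{Mu}. Let $F$ be the field of order $q=2^{10s^2}$. Fix $q+1$ pairwise independent column vectors $p\in F^2$, and let $\Omega$ be the matrix with $p^T\Omega p'=\det(p,p')$. Let $\mathcal E$ consist of the zero matrix and all matrix units of size $2^{s-1}$, and put $\Theta=\mathcal E^s$. Then $|\Theta|\le4^{s^2}$.

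For $\theta\in\Theta$, define the matrix $\Sigma_\theta$ on $(F^2)^{\otimes s}$ as the sum over $a=1,\dots,s$ of the matrices acting as $\Omega$ on tensor factor $a$ and as $\theta_a$ on the other factors. The functions from $\Theta$ to the matrices of size $2^s$ form an associative algebra $\Lambda$ under
\[
(xy)(\theta)=x(\theta)\Sigma_\theta\,y(\theta).
\]
Adjoin an identity, and let $G$ be the group of invertible elements $1+x$ with $x\in\Lambda$.

Writing tensor factor $a$ first, let $\Lambda_{a,p}$ consist of the functions $pp^T\otimes u(\theta)$ with $u$ independent of $\theta_a$. If $x=pp^T\otimes u\in\Lambda_{a,p}$ and $y=p'p'^T\otimes v\in\Lambda_{a,p'}$, then
\begin{equation}\label{prod}
(xy)(\theta)=pp'^T\otimes u\bigl(\det(p,p')\,\theta_a+Z\bigr)v,
\end{equation}
where $u$, $v$ and $Z$ do not depend on $\theta_a$. Taking $p'=p$ shows that $\Lambda_{a,p}$ is a subalgebra. So $G_{a,p}=G\cap(1+\Lambda_{a,p})$ is a subgroup. These subgroups have two properties.

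First, for fixed $a$, an abelian subgroup of $G$ meets at most $|\Theta|$ of the $q+1$ groups $G_{a,p}$ nontrivially. Indeed, suppose that $p\ne p'$ and $xy=yx$. The matrices $pp'^T$ and $p'p^T$ are linearly independent, so $xy=0$. Varying $\theta_a$ in (\ref{prod}) gives $uEv=0$ for every matrix unit $E$. Hence at each $\theta$ either $u$ or $v$ vanishes. Commuting elements belonging to different vectors $p$ thus have disjoint supports in $\Theta$.

Second, for any $p_1,\dots,p_s$, the intersection $\bigcap_aG_{a,p_a}$ has order at least $q$. Indeed, the constant function $z=\bigotimes_ap_ap_a^T$ lies in every $\Lambda_{a,p_a}$ and satisfies $z^2=0$. So the intersection contains $1+Fz$.

Now put $r=3^s$ and $\K=G^r$. Then
\[
\log|\K|\le3^s\,4^{s^2+s}\,10s^2\le2^{6s^2}.
\]
For each sequence $\tau$ of $r$ pairs $(a_i,p_i)$, let $\K_\tau=\prod_iG_{a_i,p_i}$. The alphabet is the disjoint union of the coset spaces $\K/\K_\tau$. The action is faithful, because $G_{a,p}\cap G_{a,p'}=1$ for $p\ne p'$. For the moment, let the source emit the trivial coset $\K_\tau$ with $\tau$ uniform. The stabilizer of this letter is $\K_\tau$.

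Let $A\le\K$ be abelian. By the first property, applied to its $r$ projections,
\[
\Pr(A\cap\K_\tau\ne1)\le\frac{r|\Theta|}{q+1}<2^{-7s^2}.
\]
Together with (\ref{prob}) this gives (i).

Among $s$ letters, the indices $a$ in a given coordinate are all different with probability $s!/s^s>3^{-s}$. The coordinates are independent, so this happens in some coordinate with probability greater than $1-1/e$. By the second property, the stabilizer of the message then has order at least $q$. This gives (ii).

Finally, (i) and (ii) are finitely many strict inequalities between continuous functions of the source. They persist when all remaining letters receive sufficiently small positive probabilities.
\end{IEEEproof}

\section{Applications}

We record four consequences.

1. Let $\K$ be solvable of derived length $d$. Then $\delta(\K)\le d$ by Lemma \ref{depth}(ii), so for these groups Theorem \ref{main} follows from Lemma \ref{depth} and F1, without the classification. The affine ciphers of \cite{BL} have depth at most $2$.

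2. Let $\K=\Sy_d$, $d\ge3$, permute the positions of binary blocks of length $d$. This is the transposition cipher considered in \cite{BL}, and its letters are the $N=2^d$ subsets of $\{1,\dots,d\}$. A family of subsets is a base exactly when it separates all positions, so $b(\K)=\lceil\log d\rceil$. If $A$ is abelian, choose one position from each orbit of $A$. An element of $A$ preserving this set fixes each chosen position. It is therefore trivial, because a transitive abelian group is regular. Thus $b(A)\le1$, while
\[
b(\K)\ge\log d\ge\tfrac12\log\log|\K|.
\]
Hence (\ref{e3}), and by Lemma \ref{depth}(iii) also (\ref{e1}), is best possible up to the constant.

3. Let $N\ge4$ and $|\K|\geq4$, and suppose that every abelian subgroup of $\K$ has a base of size at most $k$. By (\ref{e3}),
\[
\log|\K|\le b(\K)\log N\le Ck\log N\log\log|\K|.
\]
It follows that $\log\log|\K|=O(\log(k\log N))$, and so
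\[
b(\K)=O\bigl(k\log(k\log N)\bigr).
\]
In particular, a permutation group of degree $N$ in which every abelian subgroup has a regular orbit has base size $O(\log\log N)$ and order $N^{O(\log\log N)}$. The preceding example shows that both estimates are sharp up to the implied constants.

4. Let $|\K|\geq4$, let $\alpha$ be the largest order of an abelian subgroup, and suppose that the rate $R$ of \cite{BL} is positive. Since $\log t\le t-1$ for positive integers $t$, we have $h_A(L)\le\alpha R^L$ for every abelian $A$. Therefore
\[
U_{1/2}(\K)\le C\log\log|\K|\left\lceil\frac{\log(2\alpha)}{\log(1/R)}\right\rceil.
\]
This estimate does not involve the number of maximal keys.

\section{Conclusions}

For equiprobable keys and a memoryless source, a nonabelian key group can outlast all of its abelian subgroups by an unbounded factor, but the factor is at most doubly logarithmic in the number of keys. For chosen plaintext its largest possible order is $\log\log|\K|$. For known plaintext we have placed it between $\sqrt{\log\log|\K|}$ and $\log\log|\K|$, and the exact order remains open. Our construction also leaves open whether the known-plaintext factor can be unbounded for transitive groups with the uniform source.

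\end{document}
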